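\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\spc}{\mathbf{X}}
\newcommand{\snap}{\mathbf{S}}
\newcommand{\cube}[1]{\mathtt{Cube}(#1)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\minus}{\smallsetminus}
\newcommand{\THEN}{\Rightarrow}
\newcommand{\defstop}{\hfill $\square$}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Pairwise Statistics of Generic Binary Sensors Recover Exactly the Homotopy Types of State Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal memory architecture of Guralnik and Koditschek stores the pairwise statistics of a family of binary sensors. Its model space is always contractible, and the sub-complex carrying the topology of the state space is defined by data which the memory does not keep. We determine how much of that topology the stored numbers retain. For a compact connected polyhedral state space, any finite number of generic state sensors, and exact statistics, we prove that
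(1) the readings which the memory cannot exclude span a finite state complex of a reconfigurable system, and hence a non-positively curved space;
(2) suitable sensors recover the homotopy type if and only if it is that of such a complex, in which case vanishing weights and tight triangle inequalities suffice to decode it;
(3) some finite cover is recoverable if and only if the space is aspherical with virtually compact special fundamental group;
(4) suitable sensors detect a loop if and only if it survives in a right-angled Artin group.

In particular, all but four compact surfaces are recoverable, while no number of generic sensors recovers the sphere or the rotation group. With statistics of triples, every such space is recoverable.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
An agent with $n$ binary sensors may meet exponentially many different readings, so a practical memory has to summarize them. Guralnik and Koditschek \cite{GK} proposed the \emph{snapshot}: a record of the current reading and of how often each pair of sensors has fired together. From it they extract implications between sensors, and from the implications a CAT(0) cubical complex, the agent's model space. Their aim is a memory of quadratic size which needs no prior information and can account for the shape of the state space $\spc$.

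The last of these goals is met only in principle. The model space is contractible, and the topology of $\spc$ is carried by its \emph{punctured} part, spanned by the set $\Xi$ of readings that really occur. The snapshot does not list $\Xi$. The resulting mismatch is the source of the planning failures analyzed in \cite{GK}, where the proposed remedy is a richer sensorium.

This leaves a basic question open. The numerical weights hold more information than the implications drawn from them, and the supply of sensors may be enlarged at will. Can a pairwise memory then hold the homotopy type of $\spc$? We answer this question for generic sensors.

\subsection{Contribution}
Throughout, $\spc$ is a compact connected polyhedron, a sensor reports the sign of a continuous function on $\spc$, and the statistics are exact. The sensors are \emph{generic}: small perturbations do not change $\Xi$. Following the universality principle of \cite{GK}, we consider the smallest set $U$ containing the readings of every such environment that could have produced the given snapshot.

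\begin{itemize}
\item[\bf (i)] {\bf Curvature.} The complex spanned by $U$ is a finite \emph{state complex} in the sense of Abrams and Ghrist. It is aspherical, and its fundamental group embeds in a right-angled Artin group (theorem \ref{thm:universal}).
\item[\bf (ii)] {\bf Classification.} Some generic sensorium recovers the homotopy type of $\spc$ from its snapshot if and only if $\spc$ is homotopy equivalent to a finite state complex (theorem \ref{thm:main}). The negative half holds for every decoding procedure. The positive half uses an explicit one, whose upkeep is quadratic when sensors change one at a time (proposition \ref{prop:learning}).
\item[\bf (iii)] {\bf Finite Covers.} Some finite cover of $\spc$ is recoverable if and only if $\spc$ is aspherical and $\pi_1\spc$ is virtually compact special (theorem \ref{thm:covers}). The cover may be needed even when $\spc$ is itself a special cube complex (proposition \ref{prop:counter}).
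\item[\bf (iv)] {\bf Visible Loops.} A loop stays essential in the model for some generic sensorium if and only if it survives under a homomorphism to a right-angled Artin group. Any dense generic sequence of sensors eventually detects it (theorem \ref{thm:loops}).
\end{itemize}

The restriction is peculiar to pairs: a memory of triples can recover every $\spc$ (corollary \ref{cor:triples}).

\subsection{Overview and Related Literature}
\subsubsection{Relation to Topological Mapping}
Conditions under which the punctured model has the homotopy type of $\spc$ were given in \cite{GK12}. The architecture was developed further in \cite{GK18}, again with CAT(0) models. Curto and Itskov \cite{CI} reconstruct an environment from groups of co-active place cells, and clique topology \cite{GPCI} builds a flag complex from pairwise correlations. We ask instead what pairwise statistics logically imply about the set of readings. The underlying view of these statistics as a point of the cut polytope, constrained by triangle inequalities, is classical \cite{DL}.

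\subsubsection{Reconfiguration}
State complexes were introduced as configuration spaces of modular robots by Abrams and Ghrist \cite{AG}, who proved them non-positively curved. Ghrist and Peterson \cite{GP} showed that they are special in the sense of Haglund and Wise \cite{HW}, and studied which complexes occur. Their connections with Boolean queries and with learning to navigate are discussed in \cite{GG,Gur}. To our knowledge, neither their characterization by pairwise statistics nor the converse statements in (iii) have appeared before. Our map to a Salvetti complex follows \cite{CW,GP}. Our covers combine the canonical completion of \cite{HW} with commuting retractions, as used in \cite{Min}.

\subsubsection{Solution Spaces}
Schnider and Weber \cite{SW} proved that the solutions of 3-CNF formulas span complexes of every finite homotopy type. Our statement about triples is a short consequence of their theorem. The formulas that pairwise statistics can certify are more restricted, and require a separate construction.

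\subsection{Organization of the Paper}
Section \ref{sec:snapshots} sets up the observation model, proves (i), and describes the decoder. Section \ref{sec:recovery} proves (ii)--(iv) and gives examples. Section \ref{sec:discussion} discusses the hypotheses. Appendix \ref{app:primer} states the results we quote about cube complexes, and appendix \ref{app:proofs} contains the longer proofs. Table \ref{tab:symbols} lists the notation.

\begin{table}[t]
\caption{Table of Mathematical Symbols}\label{tab:symbols}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|p{.52\columnwidth}|c}
\hline
 & Topic/Notation & Ref.\\
\hline\hline
$\cube{A}$ & Complex spanned by $A\subseteq\{0,1\}^n$ & Sec.~\ref{sub:model}\\
$\Xi$ & Readings of a sensorium & Def.~\ref{def:generic}\\
$\snap,\ w_{ab}$ & Snapshot and its weights & Def.~\ref{def:snapshot}\\
$M$ & Vertices of the model space of \cite{GK} & Sec.~\ref{sub:model}\\
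$U$ & Universal model & Def.~\ref{def:universal}\\
$Z(A)$ & Quadratic closure of $A$ & Sec.~\ref{sub:universal}\\
$T$ & Triangle model & Def.~\ref{def:triangle}\\
\hline
\end{tabular}
\end{table}

\section{Snapshots: From Pairwise Statistics to a Model Space}\label{sec:snapshots}

\subsection{Observation Model}\label{sub:model}
For $A\subseteq\{0,1\}^n$, let $\cube{A}$ be the union of the faces of $[0,1]^n$ having all their vertices in $A$. Connectedness and components of $A$ are those of $\cube{A}$. A \emph{literal} is one of the functions $x_i$, $1-x_i$ on $\{0,1\}^n$. A \emph{quadratic} is a real multilinear polynomial of degree at most two. The state space $\spc$ is a compact connected polyhedron with more than one point.

\subsubsection{Generic Sensors}
\begin{defn}[Sensorium]\label{def:generic}
A \emph{sensorium} is a continuous map $g:\spc\to\RR^n$. Sensor $i$ reads $1$ where $g_i>0$ and $0$ where $g_i<0$, and its \emph{wall} is $g_i^{-1}(0)$. Each $x\in\{0,1\}^n$ thus names an open orthant $O_x\subset\RR^n$, and the set of \emph{readings} is
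\[
\Xi=\{x : g(\spc)\cap O_x\neq\varnothing\}.
\]
The sensorium is \emph{generic} if $g(\spc)$ misses the closure of $O_x$ for all $x\notin\Xi$.\defstop
\end{defn}
For example, smooth sensors on a closed manifold are generic when their walls are transverse. The complex $\cube{\Xi}$ is the punctured model space of \cite{GK}. For $\varepsilon>0$, define $f_\varepsilon:\spc\to[0,1]^n$ by truncating each $\frac12+\frac{g_i}{2\varepsilon}$ to $[0,1]$.

\begin{lemma}\label{lem:generic}
Give $C(\spc,\RR^n)$ the uniform topology.
\begin{enumerate}
\item The generic sensoria are exactly those near which $\Xi$ is constant. They form an open dense set.
\item For generic $g$ and small $\varepsilon$ one has $\Xi\subseteq f_\varepsilon(\spc)\subseteq\cube{\Xi}$, so $\Xi$ is connected. The homotopy class of this \emph{canonical map} $\spc\to\cube{\Xi}$ is independent of $\varepsilon$ and locally constant in $g$.
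\item If $A$ is connected, then every map $\spc\to\cube{A}$ is homotopic to the canonical map of a generic sensorium with $\Xi=A$.
\end{enumerate}
\end{lemma}
\begin{proof} See appendix \ref{pf:generic}. \end{proof}

A generic sensorium is \emph{faithful} if its canonical map is a homotopy equivalence.

\subsubsection{Snapshots and Their Explanations}
\begin{defn}[Snapshot]\label{def:snapshot}
An \emph{experience} of a generic sensorium is a probability distribution $\mu$ with support $\Xi$, together with a current reading $x^0\in\Xi$. Its \emph{snapshot} $\snap$ consists of $x^0$ and the weights $w_{ab}=\mathbb{E}_\mu[ab]$, for all literals $a,b$.

An \emph{explanation} of $\snap$ is a probability distribution on $\{0,1\}^n$ which has the same weights, and whose support is connected and contains $x^0$.\defstop
\end{defn}
By lemma \ref{lem:generic}, any environment producing $\snap$ through generic sensors gives an explanation. Conversely, an explanation $\nu$ is an experience of the faithful sensorium $(2x_i-1)_i$ on $\cube{\supp\nu}$. Thus the explanations are precisely the possibilities facing an agent that knows $\snap$, even if it is promised that its sensors are faithful.

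The model space of \cite{GK}, for exact implications, is $\cube{M}$, where
\[
M=\{x : a(x)b(x)=0\text{ whenever }w_{ab}=0\}.
\]
It uses only the pattern of vanishing weights.

\subsection{Reconfigurable Systems}
\begin{defn}[State complex, after \cite{AG,GP}]\label{def:state}
A \emph{reconfigurable system} has finitely many \emph{sites}, each with a finite set of \emph{labels}, and finitely many \emph{moves}. A \emph{state} assigns a label to each site. A move $\varphi$ comes with a set of sites $\supp\varphi$ and two distinct labelings $\varphi^-,\varphi^+$ of that set. Its \emph{trace} $\tr\varphi$ is the set of sites where they differ. The move is \emph{admissible} at a state which restricts to one of $\varphi^\pm$, and acts by substituting the other.

Two moves \emph{commute} if the trace of each misses the support of the other. Some unordered pairs of commuting moves are declared \emph{independent}. Any $k$ pairwise independent moves admissible at a state generate an orbit of $2^k$ states, and we attach one $k$-cube for each such set of moves and each such orbit. A \emph{state complex} is a component of the resulting finite cube complex.\defstop
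\end{defn}
In \cite{AG,GP} all commuting pairs are independent. The extra freedom is only a convenience: by lemma \ref{lem:quadric} and theorem \ref{thm:realization}, both conventions give the same complexes up to subdivision.

\subsection{The Universal Model}\label{sub:universal}
\begin{defn}\label{def:universal}
The \emph{universal model} $U=U(\snap)$ is the union of the supports of all explanations of $\snap$.\defstop
\end{defn}
For $A\subseteq\{0,1\}^n$, let $Z(A)\subseteq\{0,1\}^n$ be the set of common zeros of the quadratics that vanish on $A$.

\begin{lemma}[Filling]\label{lem:filling}
Let $\nu$ be an explanation of $\snap$ with support $A$. Every connected $B$ with $A\subseteq B\subseteq Z(A)$ is the support of an explanation of $\snap$.
\end{lemma}
\begin{proof}
Let $m(x)$ be the vector of values at $x$ of the monomials $1,x_i,x_ix_j$. For $z\in Z(A)$, each linear functional vanishing on $m(A)$ vanishes on $m(z)$, so $m(z)=\sum_{x\in A}c_{zx}m(x)$ for some reals $c_{zx}$. Put
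\[
\nu'=\nu+\eta\sum_{z\in B\minus A}\Big(\delta_z-\sum_{x\in A}c_{zx}\delta_x\Big).
\]
This has the same total mass and weights as $\nu$. For small $\eta>0$ it is non-negative with support $B$.
\end{proof}

\begin{lemma}[Quadrics]\label{lem:quadric}
Let $Z\subseteq\{0,1\}^n$ be the set of common zeros of a family of quadratics. Each component of $\cube{Z}$ is the state complex of a system in which all commuting moves are independent. It is also a special cube complex (appendix \ref{app:primer}).
\end{lemma}
\begin{proof}
Write $J^q_{ij}$ for the coefficient of $x_ix_j$ in $q$. Say that $i\neq j$ \emph{interact} if $J^q_{ij}\neq0$ for some $q$ in the family, and let $N(i)$ be the set of indices interacting with $i$. Then $\partial_iq(x)$ depends only on the coordinates in $N(i)$. Let $x^I$ be $x$ with the coordinates in $I$ flipped, and let $\sigma_i=1-2x_i$. For $x\in Z$,
\[
q(x^I)=\sum_{i\in I}\sigma_i\,\partial_iq(x)+\sum_{\{i,j\}\subseteq I}\sigma_i\sigma_jJ^q_{ij}.
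\]
Apply this to the subsets of $I$, starting with those of size one and two. The face at $x$ in the directions $I$ lies in $\cube{Z}$ if and only if
\begin{itemize}
\item[($\ast$)] $\partial_iq(x)=0$ for all $i\in I$ and all $q$ in the family, and no two elements of $I$ interact.
\end{itemize}

Take the coordinates as binary sites. For each $i$, and each labeling of $N(i)$ at which all the $\partial_iq$ vanish, introduce a move with support $\{i\}\cup N(i)$ that flips $i$ in the presence of this labeling. Moves at $i$ and $j$ commute exactly when $i,j$ are distinct and do not interact. By ($\ast$), the cubes of this system at any $x\in Z$ are those of $\cube{Z}$.

Let $\Gamma$ be the graph of non-interacting pairs. The quotient map $[0,1]^n\to(\RR/\ZZ)^n$ sends $\cube{Z}$ into the Salvetti complex of $\Gamma$. It is injective on each vertex link, since a vertex has at most one edge in each direction. By ($\ast$) the image of the link is a full sub-complex. Hence the links are flag and the map is a local isometry.
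\end{proof}

\begin{thm}[Universal Model]\label{thm:universal}
For every snapshot of a generic sensorium, $U$ is itself the support of an explanation, and $\cube{U}$ is a special state complex. In particular, $\cube{U}$ is aspherical and its fundamental group embeds in a right-angled Artin group.
\end{thm}
\begin{proof}
Choose one explanation for each possible support, and average them. The average has the correct weights and support $U$, which is connected because all the supports contain $x^0$. By lemma \ref{lem:filling}, the component of $Z(U)$ containing $U$ is also the support of an explanation, so it equals $U$. Now apply lemma \ref{lem:quadric} and fact (F1) of appendix \ref{app:primer}.
\end{proof}

\subsection{The Triangle Model}
The definition of $U$ is not a procedure. We now give an explicit outer approximation, which will turn out to be equally expressive.

\subsubsection{Construction and Properties}
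For literals $a,b$ put $\Delta_{ab}=a+b-2ab$, the indicator of their disagreement. Call the functions
\begin{equation}\label{eq:tests}
ab\,,\qquad \Delta_{ba}+\Delta_{ac}-\Delta_{bc}
\end{equation}
\emph{tests}, where $a,b,c$ range over literals. The second equals $2$ when $b=c\neq a$, and $0$ otherwise. Tests are non-negative quadratics, so a test vanishes on $\Xi$ exactly when its mean, which is computed from the weights, is zero.

\begin{defn}\label{def:triangle}
Let $\hat T$ be the set of common zeros of the tests with mean zero. The \emph{triangle model} $T$ is the component of $\hat T$ containing $x^0$.\defstop
\end{defn}
The set $T$ depends only on $\Xi$, and $\cube{T}$ is a special state complex by lemma \ref{lem:quadric}. Every explanation is supported in $T$, so
\begin{equation}\label{eq:sandwich}
\Xi\subseteq U\subseteq T\subseteq M.
\end{equation}
Triangle inequalities among the weights already occur in \cite{GK}, where they serve to handle equivalent sensors. Here we record which of them are equalities.

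\begin{prop}[Upkeep]\label{prop:learning}
Along a sequence of readings that change one sensor at a time, the set $\hat T$ of the readings seen so far can be represented by $O(n^2)$ counters of $O(\log n)$ bits, with $O(n^2)$ arithmetic operations per step. It changes at most $1+n(n+1)/2$ times.
\end{prop}
\begin{proof}
Keep unnormalized weights. Count the first reading, and afterwards only readings outside the current $\hat T$. An omitted reading is a zero of every test with mean zero, so omitting it does not affect $\hat T$. Each counted reading lowers the dimension of the space of quadratics vanishing on all counted readings, which is initially $1+n(n+1)/2$. This bounds the counters too. As the previous reading lies in $\hat T$, only the $O(n^2)$ tests involving the changed sensor need checking.
\end{proof}

\subsubsection{Example: A Circle}
Three half-circles, each turned by $60^\circ$ from the last, give the readings
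\[
000,\ 100,\ 110,\ 111,\ 011,\ 001 .
\]
No implications hold, so $\cube{M}$ is a solid cube. However, $x_1=x_3\neq x_2$ never occurs. One triangle inequality is tight, and $\cube{T}=\cube{\Xi}$ is a hexagon. The weights record a hole that the implications miss.

\subsubsection{Example: Sensors That Reveal No Holes}
\begin{prop}\label{prop:blind}
Suppose that in a generic sensorium the walls of two sensors meet whenever all four pairs of their values occur in $\Xi$. Then $U=M$, and $\cube{U}$ is contractible.
\end{prop}
\begin{proof}
Since $\Xi$ is connected, each non-constant sensor changes alone along some edge of $\cube{\Xi}$. So no two non-constant literals are equivalent, and $\cube{M}$ is the contractible dual of a poc set \cite[App.~A]{GK}.

Let $q$ vanish on $\Xi$. If walls $i$ and $j$ meet, genericity gives a square of $\cube{\Xi}$ in these directions, so $J^q_{ij}=0$. Otherwise one pair of values is absent from $M$, and $x_ix_j$ is affine on $M$. Thus $q$ is affine on $M$. The edges above show that its coefficients at the non-constant sensors vanish, and the other sensors are constant on $M$. Hence $M\subseteq Z(\Xi)$, and lemma \ref{lem:filling} gives $M\subseteq U$.
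\end{proof}
This applies to any generic family of round place fields lying in the interior of a domain in $\RR^d$, $d\geq2$. It also applies to four hemispheres in general position on $S^2$, although their fourteen readings span a sphere.

\section{Recovering Topology with Snapshots}\label{sec:recovery}

\subsection{Statement of the Recovery Problem}
A procedure reading $\snap$ cannot tell its explanations apart. It can be sure of a homotopy type only if they all share it.

\begin{defn}
The space $\spc$ is \emph{recoverable} if some generic sensorium on $\spc$ has a snapshot all of whose explanations $\nu$ satisfy $\cube{\supp\nu}\simeq\spc$.\defstop
\end{defn}

\subsection{Realizing State Complexes}
Call a Boolean formula \emph{triangular} if it is a conjunction of clauses with at most two literals, and of clauses $a\THEN b\vee c$ for which no solution of the formula has $b=c=1$.

\begin{lemma}\label{lem:triangular}
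If $\Xi$ is a component of the solution set of a triangular formula, then $\Xi=U=T$ for every experience.
\end{lemma}
\begin{proof}
A short clause says that a test $ab$ vanishes. For a clause $a\THEN b\vee c$, neither pattern with $b=c\neq a$ occurs in $\Xi$. So the second test in \eqref{eq:tests} has mean zero, and its zeros satisfy the clause. Therefore $T$ is a connected set of solutions containing $\Xi$, and \eqref{eq:sandwich} finishes the proof.
\end{proof}

\begin{thm}[Realization]\label{thm:realization}
Every state complex has a subdivision isomorphic to $\cube{A}$, where $A$ is a component of the solution set of a triangular formula. The number of variables is linear in the total number of labels plus the sum of the sizes of the traces.
\end{thm}
\begin{proof} See appendix \ref{pf:realization}. \end{proof}

Thus the triangle model can be exact on an exponentially large configuration space, using a number of sensors linear in the description of its moves. To exclude explanations with smaller support as well, we add one sensor for each reading.

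\begin{lemma}[Pinning]\label{lem:pinning}
Let $A$ be a component of the solution set of a formula. Adjoining variables $t_x$ ($x\in A$) and two-literal clauses yields a formula with a component $A^+$ such that $\cube{A^+}\simeq\cube{A}$, and every proper connected subset of $A^+$ has some $t_x$ constant on it.
\end{lemma}
\begin{proof}
Adjoin $t_x\THEN a$ for every literal $a$ that is true at $x$. The new solutions are the old ones with $t=0$, together with one solution $x^+$ having $t_x=1$ for each $x\in A$. The only neighbor of $x^+$ is $(x,0)$. So $\cube{A^+}$ is $\cube{A}$ with a pendant edge at each vertex. A connected subset on which $t_x$ takes both values contains $x^+$ and $(x,0)$.
\end{proof}

\subsection{The Classification}
\begin{thm}\label{thm:main}
For a compact connected polyhedron $\spc$, the following are equivalent:
\begin{enumerate}
\item $\spc$ is recoverable;
\item $\cube{U}\simeq\spc$ for some snapshot of a generic sensorium on $\spc$;
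\item $\spc$ is homotopy equivalent to a state complex;
\item $\spc$ has a faithful generic sensorium such that, for every experience, $T=\Xi$ and every explanation has support $\Xi$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{thm:universal} gives $(1)\THEN(2)\THEN(3)$, and $(4)\THEN(1)$ is immediate.

Assume (3). Theorem \ref{thm:realization} and lemma \ref{lem:pinning} give a component $A^+$ of the solutions of a triangular formula, and a homotopy equivalence $\spc\to\cube{A^+}$. By lemma \ref{lem:generic}(3) there is a faithful generic sensorium with $\Xi=A^+$. Lemma \ref{lem:triangular} gives $U=T=\Xi$. The support of an explanation is then a connected subset of $A^+$. Each $t_x$ has mean strictly between $0$ and $1$, so this subset is all of $A^+$.
\end{proof}
By lemma \ref{lem:generic}, property (4) persists under small perturbations of the sensors.

Define a snapshot \emph{of triples} by recording $\mathbb{E}_\mu[abc]$ for all literals $a,b,c$, and define its explanations as before.

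\begin{cor}\label{cor:triples}
Every compact connected polyhedron has a faithful generic sensorium for which every explanation of a snapshot of triples has support $\Xi$.
\end{cor}
\begin{proof}
By \cite[Lemma 2.5]{SW}, $\spc\simeq\cube{A}$ for the solution set $A$ of some 3-CNF formula. Use lemmas \ref{lem:pinning} and \ref{lem:generic}(3) to obtain a faithful sensorium with $\Xi=A^+$. The snapshot shows that each clause fails with probability zero. So every explanation is supported in $A^+$, and pinning forces equality.
\end{proof}

\subsection{Finite Covers}
A sensor on a finite cover of $\spc$ reads the present state together with a finite reversible register, updated along the trajectory. Covers therefore model a simple kind of dependence on history.

\begin{prop}\label{prop:cover}
Every compact connected special cube complex has a connected finite cover which, after subdivision, is a state complex.
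\end{prop}
\begin{proof} See appendix \ref{pf:cover}. \end{proof}

\begin{thm}\label{thm:covers}
A compact connected polyhedron $\spc$ has a recoverable connected finite cover if and only if it is aspherical and $\pi_1\spc$ is virtually compact special.
\end{thm}
\begin{proof}
A recoverable cover is homotopy equivalent to some $\cube{U}$, which is compact, special and aspherical. This proves necessity. Conversely, by proposition \ref{prop:cover} some finite-index subgroup of $\pi_1\spc$ is the fundamental group of a state complex $Y$. The corresponding cover of $\spc$ and $Y$ are both aspherical, so they are homotopy equivalent. Apply theorem \ref{thm:main}.
\end{proof}

\begin{prop}\label{prop:counter}
The product of two figure-eight graphs has a connected double cover which is not homotopy equivalent to any state complex. Hence a compact special cube complex need not be recoverable, and recoverability need not pass to finite covers.
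\end{prop}
\begin{proof} See appendix \ref{pf:counter}. \end{proof}

\subsection{Visible Loops}
Even if $\spc$ is not recoverable, a snapshot may retain some of its holes. A loop in $\cube{\Xi}$ is essential in $\cube{U}$ exactly when no explanation with support containing $\Xi$ fills it in. We map $\pi_1\spc$ to the models by the canonical map and \eqref{eq:sandwich}.

\begin{thm}\label{thm:loops}
For $\gamma\in\pi_1\spc$, the following are equivalent:
\begin{enumerate}
\item $\gamma$ survives in $\cube{U}$ for some snapshot of a generic sensorium;
\item $\gamma$ survives in $\cube{T}$ for some generic sensorium;
\item $\gamma$ survives under some homomorphism from $\pi_1\spc$ to a right-angled Artin group.
\end{enumerate}
Suppose these hold, and let $g_1,g_2,\ldots$ be any dense sequence in $C(\spc,\RR)$ whose initial segments are generic. Then $\gamma$ survives in the triangle model of $(g_1,\ldots,g_n)$ for all large $n$.
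\end{thm}
\begin{proof}
The inclusion $U\subseteq T$ gives $(2)\THEN(1)$, and theorem \ref{thm:universal} gives $(1)\THEN(3)$.

Assume (3). The Salvetti complex of the target group is an aspherical state complex after subdivision (appendix \ref{app:primer}). Write it as $\cube{A}$ using theorem \ref{thm:realization}. The homomorphism is induced by a map $\spc\to\cube{A}$. By lemmas \ref{lem:generic}(3) and \ref{lem:triangular}, this map is homotopic to the canonical map of a generic sensorium $h$ with $\Xi=T=A$. This proves (2).

For large $n$, some subfamily of $g_1,\ldots,g_n$ is so close to $h$ that it has the same readings and a homotopic canonical map. Every test in these variables that vanishes on $A$ has mean zero for the full sensorium. Forgetting the other coordinates therefore maps the full triangle model into $\cube{A}$. This projection commutes with the canonical maps, so $\gamma$ survives.
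\end{proof}

\begin{cor}\label{cor:betti}
The map $\spc\to\cube{U}$ is null-homotopic for every snapshot of every generic sensorium if and only if $b_1(\spc)=0$.
\end{cor}
\begin{proof}
The target is aspherical, so the map is null-homotopic exactly when it kills $\pi_1\spc$. By (F2), a finitely generated group has a non-trivial homomorphism to a right-angled Artin group exactly when it maps onto $\ZZ$.
\end{proof}

\subsection{Examples}
\subsubsection{Mobile Robots and Arms}
A connected graph without loops is a state complex with one site. A product of state complexes is a state complex, obtained by running the systems independently. Hence compact planar domains, their products with a circle of headings, and tori of all dimensions are recoverable.

\subsubsection{Surfaces}
\begin{cor}\label{cor:surfaces}
A compact connected surface is recoverable unless it is the sphere, the projective plane, the Klein bottle, or the closed surface of Euler characteristic $-1$. These four are not recoverable.
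\end{cor}
\begin{proof} See appendix \ref{pf:surfaces}. \end{proof}

\subsubsection{Attitude}
For the sphere $S^2$ and the rotation group $SO(3)$, the map to the universal model is always null-homotopic, by corollary \ref{cor:betti}. Neither space is aspherical, so no finite cover is recoverable. In contrast, every closed hyperbolic $3$-manifold has a recoverable finite cover, by (F4).

\subsubsection{Several Robots}
Let $\spc$ have the homotopy type of the space of $k\geq2$ distinct labeled points in the plane. For $k=2$ and $k=3$ this is $S^1$ and $S^1\times(S^1\vee S^1)$ respectively, so $\spc$ is recoverable. For $k\geq4$ no finite cover is recoverable, by (F5), although $\spc$ is aspherical.

\section{Discussion}\label{sec:discussion}
\subsection{Topological Mapping and Planning}
Our negative results concern what a snapshot implies without further prior information. An agent told that its place fields form a good cover with a flag nerve can compute the homotopy type of a sphere from pairwise data. That promise cannot be replaced by the knowledge that the sensors are generic and faithful. The results also concern exact exclusion: we give no lower bound on the probability that an explanation assigns to $U\minus\Xi$.

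Genericity is essential. An exact conjunction $ab$, computed internally, shares its boundary with $a$ and $b$, and adjoining such conjunctions puts the statistics of triples in the snapshot. Together, theorem \ref{thm:main} and corollary \ref{cor:triples} thus support the call for compound sensors in \cite{GK}. Conjunctions supply information that no number of generic sensors can.

When $T=\Xi$, the model has no false states, and the path-shortening method of \cite{AG} applies to it. We make no claim about the cost of finding an initial path, or of exploring all of $\Xi$.

\subsection{Connectionist Architectures}
Pairwise statistics are commonly modeled by networks with a quadratic energy, such as the Ising models of \cite{SBSB}. The ground states of such a network are the zeros of a quadratic. Conversely, $\hat T$ is the set of ground states of the sum of the tests with mean zero. By lemmas \ref{lem:quadric} and \ref{lem:triangular} and theorem \ref{thm:realization}, the components of the complexes spanned by Ising ground states are therefore, up to subdivision, exactly the state complexes.

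\section{Conclusion}
For generic sensors on a compact connected polyhedron, there are three levels of memory. Exact implications give contractible models. Pairwise weights recover precisely the homotopy types of state complexes, and statistics of triples recover all homotopy types. The middle level needs no more counters than the original architecture.

Two questions remain. Our sensors for full recovery are designed from the space, and only individual loops are shown to be found by an arbitrary dense supply, so an efficient rule for choosing sensors from experience is still lacking. Also, we have characterized the fundamental groups of recoverable spaces algebraically only up to finite index, and proposition \ref{prop:counter} shows that an exact description must be finer than specialness.

\begin{thebibliography}{99}
\bibitem{GK} D.~P. Guralnik and D.~E. Koditschek, ``Universal memory architectures for autonomous machines,'' arXiv:1502.06132, 2015.
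\bibitem{GK12} D.~P. Guralnik and D.~E. Koditschek, ``Toward a memory model for autonomous topological mapping and navigation: the case of binary sensors and discrete actions,'' in \emph{Proc. 50th Allerton Conf.}, 2012.
\bibitem{GK18} D.~P. Guralnik and D.~E. Koditschek, ``Iterated belief revision under resource constraints: logic as geometry,'' arXiv:1812.08313, 2018.
\bibitem{CI} C.~Curto and V.~Itskov, ``Cell groups reveal structure of stimulus space,'' \emph{PLoS Comput. Biol.}, vol.~4, 2008.
\bibitem{GPCI} C.~Giusti, E.~Pastalkova, C.~Curto and V.~Itskov, ``Clique topology reveals intrinsic geometric structure in neural correlations,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~112, 2015.
\bibitem{DL} M.~Deza and M.~Laurent, \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{AG} A.~Abrams and R.~Ghrist, ``State complexes for metamorphic robots,'' \emph{Int. J. Robotics Research}, vol.~23, 2004.
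\bibitem{GP} R.~Ghrist and V.~Peterson, ``The geometry and topology of reconfiguration,'' \emph{Adv. Appl. Math.}, vol.~38, 2007.
\bibitem{HW} F.~Haglund and D.~T. Wise, ``Special cube complexes,'' \emph{Geom. Funct. Anal.}, vol.~17, 2008.
\bibitem{GG} D.~P. Guralnik (with R.~Ghrist), ``Ghrist--Peterson configuration spaces, cubings, and Boolean queries,'' lecture slides, Nov. 2019.
\bibitem{Gur} D.~P. Guralnik, ``Towards control, learning and intelligence in reconfigurable systems,'' in \emph{Topology and AI}. EMS Press, 2024.
\bibitem{CW} J.~Crisp and B.~Wiest, ``Embeddings of graph braid and surface groups in right-angled Artin groups and braid groups,'' \emph{Algebr. Geom. Topol.}, vol.~4, 2004.
\bibitem{Min} A.~Minasyan, ``Hereditary conjugacy separability of right angled Artin groups and its applications,'' \emph{Groups Geom. Dyn.}, vol.~6, 2012.
\bibitem{SW} P.~Schnider and S.~Weber, ``A topological version of Schaefer's dichotomy theorem,'' arXiv:2307.03446, 2023.
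\bibitem{SBSB} E.~Schneidman, M.~J. Berry, R.~Segev and W.~Bialek, ``Weak pairwise correlations imply strongly correlated network states in a neural population,'' \emph{Nature}, vol.~440, 2006.
\bibitem{BH} M.~R. Bridson and A.~Haefliger, \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{DK} G.~Duchamp and D.~Krob, ``The lower central series of the free partially commutative group,'' \emph{Semigroup Forum}, vol.~45, 1992.
\bibitem{Agol} I.~Agol, ``The virtual Haken conjecture,'' with an appendix by I.~Agol, D.~Groves and J.~Manning, \emph{Doc. Math.}, vol.~18, 2013.
\bibitem{Hae} T.~Haettel, ``Virtually cocompactly cubulated Artin--Tits groups,'' \emph{Int. Math. Res. Not.}, 2021.
\bibitem{CS} P.-E. Caprace and M.~Sageev, ``Rank rigidity for CAT(0) cube complexes,'' \emph{Geom. Funct. Anal.}, vol.~21, 2011.
\bibitem{Abr} A.~Abrams, ``Configuration spaces and braid groups of graphs,'' Ph.D. thesis, Univ. of California, Berkeley, 2000.
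\end{thebibliography}

\appendices
\section{A Primer on Special Cube Complexes}\label{app:primer}
A cube complex is \emph{non-positively curved} if its vertex links are flag simplicial complexes. A map between such complexes, taking cubes isomorphically to cubes, is a \emph{local isometry} if it embeds each link as a full sub-complex.

The \emph{right-angled Artin group} of a finite graph $\Gamma$ has a generator for each vertex, and adjacent generators commute. It is the fundamental group of the \emph{Salvetti complex}, the union of the coordinate tori of $(\RR/\ZZ)^{V(\Gamma)}$ indexed by cliques, which is non-positively curved. We call a compact cube complex \emph{special} if it has a local isometry to a Salvetti complex; this is one of the equivalent formulations in \cite{HW}. A group is \emph{virtually compact special} if a finite-index subgroup is the fundamental group of such a complex.

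Halving each circle turns the Salvetti complex into a state complex. Give each vertex $i$ of $\Gamma$ a binary site and two moves flipping it. Both moves require the label $0$ at all other sites not adjacent to $i$. Declare moves at adjacent sites independent, and take the component of the zero state.

We quote the following facts.
\begin{itemize}
\item[(F1)] A compact connected non-positively curved cube complex has a CAT(0), hence contractible, universal cover. A local isometry of such complexes is injective on $\pi_1$ \cite[II.4--5]{BH}, \cite{CW}.
\item[(F2)] Right-angled Artin groups are residually torsion-free nilpotent \cite{DK}. So their non-trivial finitely generated subgroups map onto $\ZZ$.
\item[(F3)] The fundamental groups of the Klein bottle and of the closed surface with $\chi=-1$ embed in no right-angled Artin group \cite{CW}.
\item[(F4)] Fundamental groups of closed hyperbolic $3$-manifolds are virtually compact special \cite{Agol}.
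\item[(F5)] For $k\geq4$, no finite-index subgroup of the $k$-strand braid group acts properly and cocompactly on a CAT(0) cube complex \cite{Hae}.
\item[(F6)] Let an infinite group act properly and cocompactly on a locally finite CAT(0) cube complex. There is an invariant convex sub-complex $C$ such that either $C$ is a product of two unbounded cube complexes, or some element acts on $C$ hyperbolically with no axis bounding a flat half-plane \cite[Thm.~A]{CS}.
\end{itemize}

\section{Proofs of Technical Results}\label{app:proofs}

\subsection{Proof of lemma \ref{lem:generic}}\label{pf:generic}
(1) Let $\bar\Xi(g)$ be the set of $x$ such that $g(\spc)$ meets the closure of $O_x$. By compactness, all $g'$ close to $g$ satisfy
\[
\Xi(g)\subseteq\Xi(g')\subseteq\bar\Xi(g')\subseteq\bar\Xi(g).
\]
Genericity means $\Xi=\bar\Xi$, so it is an open condition and makes $\Xi$ locally constant. If $x\in\bar\Xi\minus\Xi$, an arbitrarily small translation of $g$ puts $x$ in $\Xi$ and shrinks $\bar\Xi\minus\Xi$. So $\Xi$ is not constant near $g$, and finitely many such steps reach a generic sensorium.

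(2) Take $\varepsilon$ smaller than the $\ell^\infty$-distance from $g(\spc)$ to every $O_x$ with $x\notin\Xi$. If $x$ is a vertex of the smallest face containing $f_\varepsilon(p)$, then $g(p)$ is within $\varepsilon$ of $O_x$, so $x\in\Xi$. Thus $f_\varepsilon(\spc)\subseteq\cube{\Xi}$. If $g(p)\in O_x$, then $f_\varepsilon(p)=x$ for small $\varepsilon$. The condition on $\varepsilon$ persists when $\varepsilon$ decreases or $g$ moves along a short segment, which gives the homotopies.

(3) Let $f:\spc\to\cube{A}$, and choose a small closed ball inside a maximal simplex of $\spc$. Homotope $f$ to be constant on the ball. Then homotope it, relative to the boundary, so that every radius traces one path through all the points of $A$. Now $A\subseteq f(\spc)$. Put $g_i=2f_i-1$, so that $A\subseteq\Xi$.

If $x\notin A$ and $p\in\spc$, the smallest face containing $f(p)$ omits $x$. Hence $f_i(p)=1-x_i$ for some $i$, and $g(p)$ is at distance at least $1$ from $O_x$. So $g$ is generic with $\Xi=A$. The maps $f_\varepsilon$ for $0<\varepsilon\leq1$ lie in $\cube{A}$, and the one with $\varepsilon=1$ is $f$.\qed

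\subsection{Proof of theorem \ref{thm:realization}}\label{pf:realization}
Let $Y$ be the state complex. Discard the moves that do not occur in $Y$, and then the sites that lie in no trace. This does not change $Y$.

\subsubsection{Reduction to One-Site Traces}
For a move $\varphi$ with trace $\{v_1,\ldots,v_r\}$, add a \emph{counter} site $c_\varphi$ with labels $0,\ldots,r$. Let $P_\varphi$ consist of $\supp\varphi$ and the counters of all moves not independent of $\varphi$, including $c_\varphi$ itself. Let $\lambda_0$ label $P_\varphi$ by $\varphi^-$ and by zero counters. Obtain $\lambda_1,\ldots,\lambda_{2r+1}$ from it by the successive assignments
\begin{gather*}
c_\varphi:=1,\quad v_1:=\varphi^+(v_1),\quad c_\varphi:=2,\quad\ldots,\\
c_\varphi:=r,\quad v_r:=\varphi^+(v_r),\quad c_\varphi:=0.
\end{gather*}
These labelings are distinct. Replace $\varphi$ by the $2r+1$ \emph{pieces} $(\lambda_{k-1},\lambda_k)$, each with support $P_\varphi$. Declare pieces of $\varphi$ and $\psi$ independent exactly when $\varphi$ and $\psi$ are. Such pieces do commute.

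Cut each $\varphi$-edge of $Y$ into $2r+1$ edges, and subdivide the cubes accordingly. A vertex of the subdivision is interior to a unique cube $F$ of $Y$, spanned by a set $I$ of moves. Assign it the state obtained from the corner of $F$ with labelings $\varphi^-$ ($\varphi\in I$) by executing the corresponding number of pieces of each $\varphi\in I$. The non-zero counters identify $I$, and the state then identifies the stage of each move and the cube $F$. So the assignment is injective.

At this state, exactly two pieces of each $\varphi\in I$ are admissible. For $\psi\notin I$, the counters permit a piece of $\psi$ only if $\psi$ is independent of all of $I$, and then only its first or last piece. In that case the moves in $I$ do not touch $\supp\psi$. So one piece of $\psi$ is admissible if $F$ is a face of a cube spanned by $I\cup\{\psi\}$, and none otherwise. These pieces are the edges of the subdivision at the vertex, and the pairwise independent sets among them are its cubes. Hence the subdivision is a state complex in which every trace is a single site.

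\subsubsection{A Product of Graphs}
Assume now that all traces are single sites. Let $G_v$ be the graph whose vertices are the labels of $v$ and whose edges are the moves with trace $\{v\}$. A cell $(\sigma_v)_v$ of $\prod_vG_v$ is a cube of the system if and only if, whenever $\sigma_v$ is a move $\varphi$ and $u\neq v$:
\begin{itemize}
\item[(a)] if $\sigma_u$ is a move, then it is independent of $\varphi$;
\item[(b)] if $\sigma_u$ is a label and $u\in\supp\varphi$, then $\sigma_u=\varphi^\pm(u)$.
\end{itemize}
Let $\hat Y$ be this sub-complex. Then $Y$ is one of its components.

\subsubsection{Selectors}
A \emph{selector} for the options $1,\ldots,k$ has variables $s_1,\ldots,s_k,e_1,\ldots,e_k$ and clauses
\begin{gather*}
\neg(s_i\wedge s_j)\quad(i\neq j),\qquad e_k\THEN s_k,\\
e_j\THEN s_j\vee e_{j+1}\quad(j<k).
\end{gather*}
This adapts the usual splitting of a long clause. Apart from zero, the solutions have exactly one $s_i=1$, with $e$ the indicator of a possibly empty interval $\{j,\ldots,i\}$. No solution has $s_j=e_{j+1}=1$, so the formula is triangular.

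The solutions span a subdivided star. Its center is zero, and it has one leg for each option $i$, on which $s_i=1$ away from the center. The solutions with $e_1=1$ are the outer ends of the legs, which we call \emph{tips}. No two tips are adjacent.

\subsubsection{Encoding One Site}
Give $v$ one selector for its labels and one for its moves. Write $s_\alpha$ and $s_\varphi$ for their option variables. Add the two-literal clause saying that at least one selector is at a tip. Add $\neg(s_\alpha\wedge s_\varphi)$ whenever $\alpha$ is not an end of $\varphi$ in $G_v$.

Since tips are not adjacent, one selector can move only while the other rests at a tip. In particular the solutions span no squares. They span a subdivision $G_v'$ of $G_v$, as follows. The label $\alpha$ is the solution (tip $\alpha$, center). The edge $\varphi$ joining $\alpha$ to $\beta$ runs along the legs through
\begin{gather*}
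(\text{tip }\alpha,\text{center}),\ (\text{tip }\alpha,\text{tip }\varphi),\ (\text{center},\text{tip }\varphi),\\
(\text{tip }\beta,\text{tip }\varphi),\ (\text{tip }\beta,\text{center}),
\end{gather*}
and these paths exhaust the solutions. Note that $s_\varphi=1$ exactly at the vertices interior to the edge $\varphi$. At the vertex $\alpha$, the only label whose option variable equals $1$ is $\alpha$.

\subsubsection{Coupling the Sites}
For each move $\varphi$ at $v$ and each site $u\neq v$, add the clauses
\begin{itemize}
\item[(a$'$)] $\neg(s_\varphi\wedge s_\psi)$, for the moves $\psi$ at $u$ not independent of $\varphi$;
\item[(b$'$)] $\neg(s_\varphi\wedge s_\beta)$, if $u\in\supp\varphi$, for the labels $\beta\neq\varphi^\pm(u)$ of $u$.
\end{itemize}
The whole formula is triangular.

Let $z$ be a vertex of $\prod_vG_v'$, interior to the cell $(\sigma_v)_v$. Clauses (a$'$) hold at $z$ exactly when (a) holds. Given (a), if $\sigma_v=\varphi$ then $\sigma_u$ is a label for every $u\in\supp\varphi\minus\{v\}$, because independent moves commute. So (b$'$) is then equivalent to (b). Thus $z$ is a solution if and only if $z\in\hat Y$.

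Every edge of $G'_v$ has an endpoint interior to an edge of $G_v$. Hence every cube of $\prod_vG_v'$ has a vertex in the open cell of $\prod_vG_v$ that contains its interior. A cube therefore lies in $\hat Y$ exactly when all its vertices do. So the solutions span a subdivision of $\hat Y$, and we let $A$ be the component corresponding to $Y$.

The first step introduces $O(|\tr\varphi|)$ labels and moves for each $\varphi$. The encoding uses two variables for each label and each move. This gives the stated bound.\qed

\subsection{Proof of proposition \ref{prop:cover}}\label{pf:cover}
Let $Y$ have a local isometry to a Salvetti complex. Halve all edges in both complexes, so that the target is the state complex of appendix \ref{app:primer}. Color each edge of $Y$ by the move to which it maps, and let $S$ be the set of colors that occur. Then no edge is a loop, each color occurs at most once at each vertex, and opposite sides of a square have equal colors. Edges at a vertex span a cube exactly when their colors are pairwise independent. Let $L(s)$ be the set of colors independent of $s$.

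\subsubsection{A Finite Group}
Let $s\in S$ act on the vertices of $Y$ by exchanging the ends of each $s$-edge and fixing all other vertices. Independent colors $s,t$ commute. Indeed, if both occur at a vertex, they span a square. If $s$ occurs at $y$ and $t$ does not, then $t$ does not occur at $ys$ either, as otherwise the square at $ys$ would supply a $t$-edge at $y$. The remaining cases are symmetric or trivial. We obtain a right action of
\[
W=\langle S\mid s^2=1,\ st=ts\text{ for }t\in L(s)\rangle .
\]

For $B\subseteq S$, let $r_B:W\to W$ fix the generators in $B$ and kill the others. Then $r_Br_C=r_{B\cap C}$. Let $K$ consist of those $w$ for which every $r_B(w)$ acts trivially. This subgroup is normal, has finite index, and is preserved by each $r_B$. So the action and the maps $r_B$ descend to the finite group $Q=W/K$. The subgroup $Q_B$ generated by $B$ is the fixed set of $r_B$, whence
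\begin{equation}\label{eq:intersection}
Q_B\cap Q_C=Q_{B\cap C}.
\end{equation}
Each $s$ acts non-trivially and is killed by $r_{S\minus\{s\}}$, so $s\notin Q_{S\minus\{s\}}$.

\subsubsection{The Cover}
Fix a vertex $y$ of $Y$. Join $g\in Q$ to $gs$ by an $s$-edge whenever $s$ occurs at $yg$. The map $g\mapsto yg$ makes this graph a cover of the $1$-skeleton of $Y$. Boundaries of squares lift to closed paths, so it extends to a finite cover $\tilde Y\to Y$, possibly disconnected.

\subsubsection{The System}
Take $S$ as the set of sites, the labels of site $t$ being the left cosets of $Q_{S\minus\{t\}}$. Associate with $g\in Q$ the state $(gQ_{S\minus\{t\}})_{t\in S}$. By \eqref{eq:intersection}, distinct elements have distinct states. The states of $g$ and $gs$ differ exactly at site $s$.

For each $s$-edge $\{g,gs\}$ of $\tilde Y$, introduce a move with support $S\minus L(s)$ whose two labelings are the restrictions of the states of $g$ and $gs$. Identify moves with equal pairs of labelings. Moves with independent colors commute, and we declare these to be the independent pairs.

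Suppose this move is admissible at the state of $h\in Q$. After exchanging $g$ and $gs$ if necessary, $h$ and $g$ agree on $S\minus L(s)$. By \eqref{eq:intersection}, $h=gk$ with $k\in Q_{L(s)}$. Since $k$ commutes with $s$ and $s$ moves $yg$, it also moves $yh$. So $h$ has an $s$-edge. Moreover $hs=gsk$ agrees with $gs$ on $S\minus L(s)$. Thus the move carries $h$ to $hs$, and it is the move defined by that edge.

The admissible moves at $h$ therefore correspond bijectively to the edges of $\tilde Y$ at $h$, and pairwise independent sets of them to its cubes. Each component of $\tilde Y$ is a state complex.\qed

\subsection{Proof of proposition \ref{prop:counter}}\label{pf:counter}
Let $F$ be free of rank two and let $\theta:F\to\ZZ/2$ be onto. Consider the double cover with fundamental group
\[
G=\{(a,b)\in F\times F : \theta(a)=\theta(b)\}.
\]
It is special, since it covers a Salvetti complex, and that Salvetti complex is recoverable.

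First, $G$ is not a direct product of non-trivial subgroups $G_1,G_2$. Otherwise their images in either factor $F$ would commute and generate $F$, so one of the images would be trivial. Neither $G_i$ can die in both factors. Hence $G_1$ and $G_2$ would be the two factors, and $G=F\times F$.

Next, every non-trivial $(a,b)\in G$ lies in a subgroup $\ZZ^2$ of $G$. If $a,b\neq1$, adjoin $(a^2,1)$. If $b=1$, adjoin $(1,c)$ with $1\neq c\in\ker\theta$, and argue symmetrically if $a=1$.

Suppose $G$ is the fundamental group of a state complex. By theorem \ref{thm:realization} and lemmas \ref{lem:triangular} and \ref{lem:quadric}, we may take this complex to be a non-positively curved $\cube{A}$. Let $p$ be its universal covering map, and let $C$ be the sub-complex of the universal cover given by (F6). By the flat torus theorem \cite[II.7.1]{BH}, every non-trivial element of $G$ has an axis in a flat plane in $C$. Hence $C=C_1\times C_2$ with both factors unbounded.

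Mark each edge of $C$ by the coordinate direction of its image. Opposite sides of a square have equal marks, and adjacent sides have different marks. So the sets $I_1,I_2$ of marks on the two factors are disjoint. The $I_j$-coordinates of $p$ depend only on the point of $C_j$, and the other coordinates are constant. Thus $p|_C=p_1\times p_2$, and
\[
C/G=p(C)=p_1(C_1)\times p_2(C_2).
\]
As $p|_C$ is a universal covering of its image, so is each $p_j$. The image of $p_j$ is compact and $C_j$ is unbounded, so $p_j(C_j)$ has non-trivial fundamental group. This splits $G$ as a non-trivial direct product, a contradiction.\qed

\subsection{Proof of corollary \ref{cor:surfaces}}\label{pf:surfaces}
The sphere and the projective plane are not aspherical, and (F3) rules out the other two exceptions. A surface with boundary is homotopy equivalent to a graph. We exhibit each remaining closed surface as a state complex.

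\subsubsection{Even Characteristic}
Take $d$ binary sites and a cyclic list of $m\geq4$ non-empty sets of sites, with consecutive sets disjoint. For each term of the list, introduce the moves supported on it which flip all its sites, so that exactly one of them is admissible at each state. Declare moves of consecutive terms independent. Every link is an $m$-cycle, so we obtain a closed surface with $\chi=2^d(1-m/4)$. The cyclic order orients each link, and these orientations are opposite at the two ends of an edge. So the surface is orientable exactly when its $1$-skeleton is bipartite.

For $d=2$, the list alternating $\{1\},\{2\}$ with $2k+2$ terms gives the orientable surface of genus $k\geq1$. For $d=3$, take $\ell\geq2$ alternating terms $\{1\},\{2\},\ldots$, followed by $\{3\},\{1,2\},\{3\}$. The $1$-skeleton is connected and contains a triangle. This gives the non-orientable surface with $\chi=2-2\ell$.

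\subsubsection{Odd Characteristic}
Start with two unlabeled tokens on $K_{3,3}$, as in \cite{Abr}. The sites are the vertices, a move slides a token along an edge to a vacant end, and disjoint edges are independent. Every link is a $4$-cycle or a $6$-cycle, and $\chi=15-36+18=-3$.

Two disjoint edges give moves $\varphi,\psi$ spanning exactly one square. Add a move $\varphi'$ with the effect of $\varphi$, which also requires the two vertices outside these edges to be vacant. Define $\psi'$ likewise. The new moves are admissible only at the four corners of that square. Replace the independent pair $\{\varphi,\psi\}$ by $\{\varphi,\psi'\}$, $\{\psi',\varphi'\}$ and $\{\varphi',\psi\}$. All links remain cycles, while the complex gains four edges and two squares, so $\chi$ drops by $2$. Repeating with the pair $\varphi',\psi'$ produces every odd $\chi\leq-3$. A closed connected surface of odd characteristic is determined by $\chi$.\qed

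\end{document}
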